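\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\when}{\leftarrow}
\newcommand{\whencr}{\stackrel{+}{\leftarrow}}
\newcommand{\naf}{\mathrm{not}\ }
\newcommand{\dis}{\ \mathrm{or}\ }
\newcommand{\head}{\mathrm{head}}
\newcommand{\pos}{\mathrm{body}_+}
\newcommand{\ngb}{\mathrm{body}_-}
\newcommand{\preg}{\Pi^{\mathrm{reg}}}
\newcommand{\pcr}{\Pi^{\mathrm{cr}}}
\newcommand{\pe}{\xrightarrow{+}}
\newcommand{\me}{\xrightarrow{-}}

\title{An Exact Dependency-Graph Condition for Antichain Property\\
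in Consistency Restoring Prolog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic program has antichain property if its answer sets are pairwise
incomparable under inclusion. For finite ground CR-Prolog programs without
preferences, we determine which signed dependency graphs, with cr-rule heads
marked, guarantee this property. All programs whose graphs are contained in a
given graph have it iff that graph avoids a configuration we call a hook.
In particular, it suffices that no cr-rule head depend positively on a
different one, whatever cycles or disjunctions the program contains.
This answers a question of Phan. Hook-freedom is coNP-complete to decide,
and we give a polynomial-time sufficient test.
\end{abstract}

\section{Introduction}

A-Prolog represents knowledge by rules and interprets them through answer sets
\citep{gl88,gl91}. Each answer set is a possible state of belief of an agent
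who accepts the rules.

CR-Prolog (Consistency Restoring Prolog) adds cr-rules, which the agent uses
as a last resort \citep{bg03}. When the regular rules have no answer set,
a minimal collection of cr-rules that restores consistency is applied.
The language has been used in planning \citep{b04} and negotiation
\citep{ss09}, and it is implemented in the SPARC system \citep{bgz13}.

The answer sets of an A-Prolog program form an antichain under inclusion,
in keeping with the principle that an agent should hold no unforced beliefs
\citep{gk14}. CR-Prolog minimizes the applied rules rather than the resulting
beliefs, and so one of its answer sets can properly contain another.
\citet[Theorem~3.3.12]{phan18} proved that this does not happen when two
conditions hold together. The positive dependency graph must be acyclic,
and the program must be cr-independent, meaning that no path in this graph
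joins cr-rule heads. He asked for weaker conditions, and specifically whether
acyclicity can be dropped or relaxed to head-cycle-freedom.
We know of no later improvement of his theorem.

We first show that acyclicity can be dropped (Theorem~\ref{t_independent}).
We then weaken cr-independence as far as the \emph{signed} dependency graph
allows. This graph also records default negation, disjunction, and constraints.
An answer set chain needs a cr-rule head that depends on another one,
and it also needs a way for the dependent head to remove an inconsistency.
A \emph{hook} is a subgraph that provides both. Our main result
(Theorem~\ref{t_main}) says that a signed graph is hook-free iff every program
whose graph it contains has antichain property. The condition is thus exact
for graphs, although an individual program with a hook may still have the
property. Deciding hook-freedom is coNP-complete. A polynomial-time test
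accepts every cr-independent program and many others, and it is exact when no
cr-rule head lies on a cycle of the signed graph. These results concern finite
ground programs without preferences between cr-rules. They hold whether the
applied cr-rules are minimized by cardinality or by inclusion.

Section~\ref{s_prelim} fixes the language and recalls a characterization of
answer sets. Section~\ref{s_results} introduces hooks and proves the results.

\section{Preliminaries}
\label{s_prelim}

Our terminology follows \citet{gk14} and \citet{phan18}, except that we admit
constraints explicitly. Programs are ground, and they are finite except in
Remark~\ref{r_infinite}. We abbreviate ``with respect to'' as wrt.

\subsection{Syntax}

\textbf{Literals} are atoms $a$ and their classical negations $\neg a$.
For literals $l_1,\dots,l_n$ and $0\le k\le m\le n$, the expression
\begin{gather*}
l_1\dis\dots\dis l_k\when l_{k+1},\dots,l_m,\naf l_{m+1},\dots,\naf l_n.
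\tag{$r$}
\end{gather*}
is a \textbf{regular rule}. The items to the right of the arrow are its
\textbf{premises}. We write $\pos(r)=\{l_{k+1},\dots,l_m\}$ and
$\ngb(r)=\{l_{m+1},\dots,l_n\}$. If $k\ge1$, then
$\head(r)=\{l_1,\dots,l_k\}$. If $k=0$, then $r$ is a \textbf{constraint}
and we put $\head(r)=\{\bot\}$, where the symbol $\bot$ is not a literal.
Thus heads are never empty. Rules with $k\le1$, and programs made of such
rules, are \textbf{nondisjunctive}. For a set $R$ of rules, $\head(R)$ is the
union of their heads.

A \textbf{cr-rule} is written like a regular rule with $k=1$, using the arrow
$\whencr$. Its head literal is a \textbf{cr-literal}. Changing the arrow of a
cr-rule $r$ to $\when$ gives the regular rule $\alpha(r)$.

A \textbf{CR-Prolog program} $\Pi$ consists of a set $\preg$ of regular rules
and a set $\pcr$ of cr-rules. It is an \textbf{A-Prolog program} if $\pcr$ is
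empty. For $R\subseteq\pcr$, we write
\[
\Pi_R=\preg\cup\{\alpha(r):r\in R\}.
\]

\subsection{Semantics}

A \textbf{context} is a set of literals, so no context contains $\bot$.
A context $S$ satisfies a premise $l$ when $l\in S$, and a premise $\naf l$
when $l\notin S$. A regular rule $r$ \textbf{fires} wrt $S$ when $S$ satisfies
all its premises. The context $S$ \textbf{satisfies} $r$ unless $r$ fires wrt
$S$ and $\head(r)\cap S=\emptyset$.

To form the \textbf{reduct} $P^S$ of an A-Prolog program $P$, keep the rules
$r$ with $\ngb(r)\cap S=\emptyset$ and erase their premises of the form
$\naf l$. The context $S$ is an \textbf{answer set} of $P$ if it is
inclusion-minimal among the contexts satisfying all rules of $P^S$.
A program with an answer set is \textbf{consistent}.

\begin{convention}[Classical Negation]
\label{c_negation}
Like \citet{phan18}, we exclude answer sets containing both $a$ and $\neg a$.
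We do so in the standard way: whenever both literals occur in $\Pi$, the
constraint $\when a,\neg a$ is understood to belong to $\preg$.
Literals can then be treated as unrelated atoms.
\end{convention}

An \textbf{abductive support} of $\Pi$ is a minimal set $R\subseteq\pcr$ for
which $\Pi_R$ is consistent. The \textbf{answer sets} of $\Pi$ are those of the
programs $\Pi_R$, as $R$ ranges over the abductive supports. The program $\Pi$
has \textbf{antichain property} if it has no answer sets $S_1\subsetneq S_2$.

\begin{convention}[Minimality]
``Minimal'' may refer to cardinality \citep{bgz13,phan18} or to inclusion
\citep[Definition~5]{bg13}. Our results hold under either reading.
The general arguments use just two facts, which are true of both:
\begin{itemize}
\item if $R$ is an abductive support and $R'\subsetneq R$, then $\Pi_{R'}$ is
inconsistent;
\item if $\preg$ is inconsistent and $\Pi_{\{r\}}$ is consistent, then $\{r\}$
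is an abductive support.
\end{itemize}
\end{convention}

\begin{example}[An Answer Set Chain]
\label{e_phan}
\citet[Example~2.2.3]{phan18} gives the program
\[
a\when.\qquad \neg a\when\naf b,\naf c.\qquad b\when c.\qquad
b\whencr.\qquad c\whencr.
\]
Either cr-rule restores consistency. The resulting answer sets are
$\{a,b\}\subsetneq\{a,b,c\}$.
\end{example}

\subsection{External Supports}

Phan's argument uses the proofs of literals of \citet{bd94}, which need not
exist in the presence of head-cycles. We work with sets of literals instead.

\begin{definition}[External Support]
Let $X\subseteq S$ be contexts. A regular rule $r$ is an
\textbf{external support} of $X$ wrt $S$ if
\[
r\text{ fires wrt }S,\qquad \pos(r)\cap X=\emptyset,\qquad
\emptyset\ne\head(r)\cap S\subseteq X.
\]
\end{definition}

The next statement is the unfounded-set characterization of answer sets
\citep{sz90,lrs97,lee05}. We include its short proof.

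\begin{proposition}[Answer Sets \& External Supports]
\label{p_external}
A context $S$ is an answer set of an A-Prolog program $P$ iff $S$ satisfies $P$
and every nonempty $X\subseteq S$ has an external support in $P$ wrt $S$.
\end{proposition}
\begin{proof}
The context $S$ satisfies $P$ iff it satisfies $P^S$. Suppose it does.
Then $S\setminus X$ violates $P^S$ iff some $r\in P$ has
$\ngb(r)\cap S=\emptyset$, $\pos(r)\subseteq S\setminus X$, and
$\head(r)\cap S\subseteq X$. Such a rule fires wrt $S$, so its head meets $S$.
These rules are therefore exactly the external supports of $X$.
\end{proof}

\section{Results}
\label{s_results}

We define hooks and discuss how to detect them. We then derive two consequences
of the minimality of abductive supports, and combine them in the main theorem.

\subsection{Dependency Graphs}

A \textbf{marked graph} is a finite directed graph in which each edge is
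positive or negative and some vertices are marked. It has a distinguished
unmarked vertex $\bot$ with no outgoing edge. Loops are allowed, and so are two
edges of opposite signs with the same ends.

Walks, paths, and cycles are directed. A path repeats no vertex and may consist
of a single vertex. We sometimes identify a path with its set of vertices.
A walk is \textbf{positive} if all its edges are positive. It is \textbf{odd}
or \textbf{even} according to its number of negative edges. A closed walk
decomposes into cycles, so every odd closed walk contains an odd cycle.
For an edge $e$ leaving a vertex $u$, let $\lambda(e)$ be the premise $u$ if
$e$ is positive, and $\naf u$ if $e$ is negative.

\begin{definition}[Signed Dependency Graph]
The \textbf{signed dependency graph} $\Sigma_\Pi$ of a CR-Prolog program $\Pi$
has as vertices $\bot$ and the literals of $\Pi$. The cr-literals are marked.
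For each regular rule or cr-rule $r$ and each $v\in\head(r)$, there is
\begin{itemize}
\item a positive edge $u\pe v$ for each $u\in\pos(r)$;
\item a negative edge $u\me v$ for each
$u\in\ngb(r)\cup(\head(r)\setminus\{v\})$.
\end{itemize}
We say $\Pi$ \textbf{fits} a marked graph $G$ if $\Sigma_\Pi$ is a subgraph of
$G$, with the same $\bot$ and with all cr-literals marked in $G$.
\end{definition}

Graphs are taken up to renaming of vertices. When we build a program from a
marked graph, the vertices other than $\bot$ serve as distinct atoms.

The \textbf{positive dependency graph}, which is the graph used by
\citet{phan18}, is obtained from $\Sigma_\Pi$ by deleting $\bot$ and the
negative edges. The program $\Pi$ is \textbf{acyclic} if this graph has no
cycle. A literal $v$ \textbf{depends} on $u$ if this graph has a walk from $u$
to $v$ with at least one edge. The program is \textbf{cr-independent} if no
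cr-literal depends on a cr-literal. We call it \textbf{weakly cr-independent}
if no cr-literal depends on a \emph{different} cr-literal.

We use one result without proof. It is due to \citet{fages94}; for this finite
form, see also \citet[Sections~4 \& 5]{turner01}.

\begin{proposition}[Consistency without Odd Cycles]
\label{p_fages}
A finite nondisjunctive A-Prolog program without constraints is consistent if
its signed dependency graph has no odd cycle.
\end{proposition}

Here is the configuration responsible for answer set chains.

\begin{definition}[Hook]
\label{d_hook}
A \textbf{hook} in a marked graph has three parts.
\begin{enumerate}
\item The \textbf{core} $Y$ is a set of vertices containing a marked vertex.
Each vertex of $Y$ reaches every other by a positive path inside $Y$.
(A single marked vertex qualifies.)
\item The \textbf{stem} $Q$ is a positive path disjoint from $Y$. Its first
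vertex is marked, and its last vertex has a positive edge into $Y$.
\item The \textbf{tail} $W$ is a walk $w_0,e_1,w_1,\dots,e_{m+1},w_{m+1}$ with
$m\ge0$ and $w_0\in Y$. Its inner vertices $w_1,\dots,w_m$ are distinct and lie
outside $Q\cup Y$. It is of one of two types:
\begin{itemize}
\item \textbf{Type A:} $w_{m+1}\in Q\cup Y\cup\{\bot\}$, and $W$ is odd.
\item \textbf{Type B:} $w_{m+1}=w_j$ for some $1\le j\le m$, and the cycle
formed by $e_{j+1},\dots,e_{m+1}$ is odd.
\end{itemize}
\end{enumerate}
A marked graph with no hook is \textbf{hook-free}. A program $\Pi$ is hook-free
if $\Sigma_\Pi$ is.
\end{definition}

A marked vertex of the core depends on the first vertex of the stem.
Hence every weakly cr-independent program is hook-free.

\begin{example}[Programs with Hooks]
In each item, the cr-rules are $b\whencr$ and $c\whencr$.
\begin{enumerate}
\item Example~\ref{e_phan} has a hook with stem $c$, core $\{b\}$, and tail
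$b\me\neg a\pe\bot$. The last edge comes from Convention~\ref{c_negation}.
\item Cores with several vertices are needed. The regular rules
\[
x\when c.\qquad x\when b.\qquad b\when x.\qquad \when\naf x.
\]
yield the chain $\{b,x\}\subsetneq\{b,c,x\}$. There is a hook with stem $c$,
core $\{b,x\}$, and tail $x\me\bot$, but none with a one-vertex core.
\item Edges between the literals of a head are needed. The regular rules
\[
b\when c.\qquad y\when\naf b.\qquad x\dis y\when.\qquad \when\naf x.
\]
yield the same chain. The only tail is $b\me y\me x\me\bot$, whose middle edge
comes from the disjunction.
\end{enumerate}
\end{example}

\begin{example}[CR-Dependence without a Hook]
\label{e_free}
Mark $b$ and $c$ in the graph with edges
\[
c\pe b,\qquad b\me x,\qquad x\me c,\qquad c\me\bot.
\]
A hook would have core $\{b\}$ and stem $c$. Its tail would be $b\me x\me c$,
but this walk is even. So the graph is hook-free, even though $b$ depends on
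$c$ and has an odd walk to $\bot$.
\end{example}

\subsection{Detecting Hooks}

Call a marked vertex $b$ \textbf{critical} if both of the following hold:
\begin{itemize}
\item some other marked vertex has a positive path to $b$;
\item $b$ reaches a vertex of an odd cycle, or $b$ has an odd walk to $\bot$.
\end{itemize}
The graph of a weakly cr-independent program has no critical vertex.

\begin{proposition}[Polynomial-Time Test]
\label{p_test}
The critical vertices of a marked graph can be found in polynomial time.
If there are none, the graph is hook-free. The converse holds when no marked
vertex lies on a cycle.
\end{proposition}
\begin{proof}
We take the three claims in order.
\begin{enumerate}
\item Odd walks are found by a search on pairs (vertex, parity). A vertex
reaches an odd cycle iff it reaches a vertex that has an odd walk to itself.
\item Let $b$ be a marked vertex in the core of a hook. It has a positive path
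to $w_0$, and every vertex of $Q\cup Y$ has a positive path to $b$.
A tail of type A thus gives an odd walk from $b$ to $\bot$ or an odd closed
walk through $b$. A tail of type B gives a walk from $b$ to an odd cycle.
So $b$ is critical.
\item Suppose $b$ is critical and lies on no cycle. Put $Y=\{b\}$. Take a
positive path to $b$ from another marked vertex, and let $Q$ be this path
without $b$. No walk with at least one edge leads from $b$ to $Q\cup Y$.
If $b$ reaches an odd cycle, then a shortest path to the cycle, followed by the
cycle, is a tail of type B. Otherwise $b$ has an odd walk to $\bot$, and all
cycles on this walk are even. Removing them leaves an odd path, which is a tail
of type A. \qedhere
\end{enumerate}
\end{proof}

Example~\ref{e_free} shows that the converse can fail in general.
The difficulty is to keep the tail away from the stem. The reduction below
represents each variable by two parallel paths, a device from the
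multicommodity flow reduction of \citet{eis76}.

\begin{proposition}[Complexity of Hook-Freedom]
\label{p_hard}
Deciding whether a CR-Prolog program is hook-free is coNP-complete.
This remains so for nondisjunctive acyclic programs with two cr-rules.
\end{proposition}
\begin{proof}
A hook can be guessed and checked in polynomial time. For hardness, take a CNF
formula with clauses $K_1,\dots,K_t$ and variables $x_1,\dots,x_n$, each of
which occurs in the formula. Build a marked graph as follows.
\begin{itemize}
\item The vertices are $\bot$, $s_0,\dots,s_n$, $k_0,\dots,k_t$, and the pairs
$(\ell,j)$ where $\ell$ is a literal of $K_j$. Mark $s_0$ and $s_n$.
\item For each $i$ and each $\ell\in\{x_i,\bar x_i\}$, add a positive path
$L_\ell$ from $s_{i-1}$ to $s_n$ if $i=n$, and from $s_{i-1}$ to $s_i$
otherwise. Its inner vertices are the pairs $(\ell,j)$, in \emph{decreasing}
order of $j$.
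\item Add negative edges $k_{j-1}\me(\ell,j)\me k_j$ for all pairs $(\ell,j)$,
the edge $s_n\me k_0$, and a negative loop at $k_t$.
\end{itemize}
This is the signed dependency graph of the program with cr-rules $s_0\whencr$
and $s_n\whencr$ and one rule $v\when\lambda(e)$ for each edge $e$, where $v$
is the end of $e$. The program is nondisjunctive and acyclic. We show that it
has a hook iff the formula is satisfiable.
\begin{enumerate}
\item Given a satisfying assignment, take the core $\{s_n\}$. Let the stem
follow the paths $L_\ell$ of the false literals, stopping before $s_n$.
Choose a true literal $\ell_j$ in each $K_j$. Then
\[
s_n,\ k_0,\ (\ell_1,1),\ k_1,\ \dots,\ (\ell_t,t),\ k_t,\ k_t
\]
is a tail of type B.
\item Conversely, take a hook. There is no positive cycle, and no edge enters
$s_0$. So the core is $\{s_n\}$, and the stem followed by $s_n$ traverses one
path $L_\ell$ for each variable. Make these literals $\ell$ false.
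\item Apart from the loop, an edge is negative iff exactly one of its ends is
in $\{k_0,\dots,k_t\}$. The loop is the only edge out of $k_t$. Hence the loop
is the only odd cycle, and all walks from $s_n$ to the stem or core are even.
As $\bot$ is isolated, the tail has type B. It therefore contains a path from
$k_0$ to $k_t$ that avoids the stem and all the vertices $s_i$.
\item Give $k_j$ level $2j$, and give $(\ell,j)$ level $2j-1$. No edge between
such vertices raises the level by more than one. So for every $j$, the path
visits some $(\ell,j)$. This vertex is off the stem, and thus $\ell$ is a true
literal of $K_j$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Abductive Supports}

Consider answer sets $S_1\subsetneq S_2$. The minimality of the abductive
support of $S_2$ will give a stem and a core. The minimality of the abductive
support of $S_1$ will give a tail.

Our first lemma plays the role of \citet[Lemma~3.3.8]{phan18}, which assumes
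head-cycle-freedom.

\begin{lemma}[Origin of the Additional Literals]
\label{l_origin}
Let $\Pi$ be a CR-Prolog program with answer sets $S_1\subsetneq S_2$ and
corresponding abductive supports $R_1$ and $R_2$. Put $D=S_2\setminus S_1$.
Every literal of $D$ is the end of a positive path inside $D$ that starts in
$\head(R_2)$.
\end{lemma}
\begin{proof}
Let $X$ be the set of literals of $D$ that have no such path, and suppose
$X\ne\emptyset$.
\begin{enumerate}
\item By Proposition~\ref{p_external}, $X$ has an external support
$r\in\Pi_{R_2}$ wrt $S_2$. Choose $v\in\head(r)\cap X$.
\item One-vertex paths are allowed, so $v\notin\head(R_2)$. Hence $r\in\preg$,
and $S_1$ satisfies $r$.
\item No literal of $\pos(r)$ is in $X$. None is in $D\setminus X$ either,
since its path would extend to $v$. So $\pos(r)\subseteq S_1$.
\item Also, $\ngb(r)$ is disjoint from $S_2\supseteq S_1$. Thus $r$ fires wrt
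$S_1$, and $\head(r)$ meets $S_1$. This contradicts
$\head(r)\cap S_2\subseteq X\subseteq D$. \qedhere
\end{enumerate}
\end{proof}

In the next proof, the core arises as a minimal set without external support.
That such sets are strongly connected is familiar from the theory of loop
formulas \citep{lz04,lee05,gll11}; step~3 repeats the argument.

\begin{lemma}[Answer Set Chain Implying Stem \& Core]
\label{l_core}
Under the hypotheses of Lemma~\ref{l_origin}, the graph $\Sigma_\Pi$ contains
$Y\subseteq S_1$ and $Q\subseteq S_2\setminus S_1$ satisfying items~1 and~2 of
Definition~\ref{d_hook}. Moreover, $Y$ contains a literal $b\in\head(R_1)$.
\end{lemma}
\begin{proof}
Put $D=S_2\setminus S_1$ and $R=\{r\in R_2:\head(r)\subseteq S_1\}$.
Call a nonempty subset of $S_1$ \emph{unfounded} if it has no external support
in $\Pi_R$ wrt $S_1$.
\begin{enumerate}
\item \emph{An unfounded set exists.} By Lemma~\ref{l_origin}, $\head(R_2)$
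meets $D$. So $R\subsetneq R_2$, and $\Pi_R$ is inconsistent. Yet $S_1$
satisfies $\Pi_R$, since it satisfies $\preg$ and contains $\head(R)$.
The claim follows from Proposition~\ref{p_external}.
\item \emph{Every unfounded set $X$ meets $\head(R_1)$.} The set $X$ has an
external support in $\Pi_{R_1}$ wrt $S_1$. This rule is not in
$\preg\subseteq\Pi_R$. It is therefore $\alpha(r)$ for some $r\in R_1$,
and its head literal lies in $X$.
\item \emph{Let $X$ be unfounded and $y\in X$. Then the set $X_y$ of literals
that reach $y$ by a positive path inside $X$ is unfounded.} Suppose
$r\in\Pi_R$ is an external support of $X_y$ wrt $S_1$. As $\head(r)$ meets
$X_y$, we have $\pos(r)\cap X\subseteq X_y$. Hence $\pos(r)\cap X=\emptyset$,
and $r$ is an external support of $X$, a contradiction.
\item \emph{Every unfounded set $X$ is entered by a positive edge from $D$.}
Take an external support $r\in\Pi_{R_2}$ of $X$ wrt $S_2$. Its head meets
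$X\subseteq S_1$, so $r\in\Pi_R$. Also
$\head(r)\cap S_1=\head(r)\cap S_2$, because the latter set lies in $X$.
If $\pos(r)\subseteq S_1$, then $r$ would be an external support of $X$ wrt
$S_1$. So $\pos(r)$ meets $D$, which gives the edge.
\end{enumerate}
Let $Y$ be an inclusion-minimal unfounded set. By step~2, it contains some
$b\in\head(R_1)$. By step~3, $Y_y=Y$ for all $y\in Y$, so $Y$ is strongly
connected by positive paths inside $Y$. By step~4, some $d\in D$ has a positive
edge into $Y$. Let $Q$ be the path to $d$ given by Lemma~\ref{l_origin}.
\end{proof}

This already settles the question of whether acyclicity is needed.

\begin{theorem}[Antichain Property of Weakly CR-Independent Programs]
\label{t_independent}
Every weakly cr-independent CR-Prolog program has antichain property.
\end{theorem}
\begin{proof}
Given answer sets $S_1\subsetneq S_2$, apply Lemma~\ref{l_core}.
The cr-literal $b\in S_1$ depends on the first vertex of $Q$, which is a
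cr-literal outside $S_1$.
\end{proof}

\begin{remark}[Infinite Programs]
\label{r_infinite}
Theorem~\ref{t_independent} also holds for infinite ground programs with
inclusion-minimal abductive supports. Finiteness was used only to choose a
minimal unfounded set. Take instead any unfounded $X$ and some
$b\in X\cap\head(R_1)$. Step~4 applied to $X_b$, together with
Lemma~\ref{l_origin}, shows that $b$ depends on a cr-literal in $D$.
\end{remark}

To find a tail, we follow the possible effects of withdrawing one cr-rule.
Say that an edge \textbf{agrees} with a context $S$ in either of two cases:
\begin{itemize}
\item it is positive, and both ends or neither end is in $S$;
\item it is negative, and exactly one end is in $S$.
\end{itemize}
A walk of agreeing edges is odd iff exactly one of its ends is in $S$.
This is the edge condition in the signings of \citet{kunen89}. It is also a
standard tool for fixed points of Boolean networks \citep{aracena08,richard18}.

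\begin{lemma}[Applied CR-Literal Reaching a Source of Inconsistency]
\label{l_reach}
Let $\Pi$ be a CR-Prolog program with an answer set $S$ and a corresponding
abductive support $R$. Let $b\in\head(R)$. Let $T$ be the set of vertices of
$\Sigma_\Pi$ reachable from $b$ along edges that agree with $S$, including $b$
itself. Then $\bot\in T$, or $T$ contains all vertices of some odd cycle of
$\Sigma_\Pi$.
\end{lemma}
\begin{proof}
Suppose neither holds. Choose $r_0\in R$ with head $\{b\}$, and put
$P=\Pi_{R\setminus\{r_0\}}$. We construct an answer set of $P$, contradicting
the minimality of $R$. By the definition of $T$:
\begin{equation}
\label{q_closed}
\text{an edge that agrees with $S$ and ends outside $T$ starts outside $T$.}
\end{equation}
\begin{enumerate}
\item \emph{Construction.} For $r\in P$ and $t\in\head(r)\cap T$, form the
shifted rule $r_t$, as in \citet{bd94}. Its head is $\{t\}$. Its premises are
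those of $r$, together with $\naf u$ for each $u\in\head(r)\setminus\{t\}$.
Consider the premises of $r_t$ whose literals lie outside $T$. If $S$ satisfies
them all, erase them and put the shortened rule in a program $P_T$.
Otherwise discard $r_t$.

The program $P_T$ is nondisjunctive and has no constraint. Its edges are edges
of $\Sigma_\Pi$ between vertices of $T$. By Proposition~\ref{p_fages}, it has
an answer set $M\subseteq T$. Put
\[
S'=(S\setminus T)\cup M.
\]
Then $r_t$ fires wrt $S'$ iff it was not discarded and its shortened form fires
wrt $M$.

\item \emph{The context $S'$ satisfies every $r\in P$.}
\begin{enumerate}
\item Case 1 of 2: there is some $t\in\head(r)\cap T$. If $r$ fires wrt $S'$
and no other literal of its head is in $S'$, then $r_t$ fires wrt $S'$.
Hence $t\in M\subseteq S'$.
\item Case 2 of 2: $\head(r)\cap T=\emptyset$. If $\head(r)$ meets $S$, it
meets $S'$. Otherwise choose $v\in\head(r)$, possibly $v=\bot$, and note that
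$v\notin S\cup T$. Since $S$ satisfies $r$, some premise of $r$ fails in $S$.
The edge from the literal of this premise to $v$ agrees with $S$.
By~\eqref{q_closed}, that literal is outside $T$. So the premise also fails
in $S'$.
\end{enumerate}

\item \emph{Every nonempty $X\subseteq S'$ has an external support in $P$
wrt $S'$.}
\begin{enumerate}
\item Case 1 of 2: $X\subseteq T$. Then $X\subseteq M$, so the shortened form
of some $r_t$ is an external support of $X$ wrt $M$. Thus $r_t$ fires wrt $S'$.
It follows that $r$ fires wrt $S'$ and $\head(r)\cap S'=\{t\}\subseteq X$.
The erased premises concern literals outside $T$, so
$\pos(r)\cap X=\emptyset$.
\item Case 2 of 2: $X_0=X\setminus T$ is nonempty. Then $X_0\subseteq S$ has an
external support $r\in\Pi_R$ wrt $S$. Choose
$v\in\head(r)\cap S\subseteq X_0$. Since $v\notin T$ and $b\in T$, we have
$r\ne\alpha(r_0)$, and so $r\in P$.

The positive edges from $\pos(r)$ to $v$ agree with $S$. So do the negative
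edges from $\ngb(r)$ and from $\head(r)\setminus S$ to $v$.
By~\eqref{q_closed}, these three sets avoid $T$. The set $\head(r)\cap S$
avoids $T$ as well. Thus no literal of $r$ is in $T$. Consequently $r$ fires
wrt $S'$, and
\[
\pos(r)\cap X=\pos(r)\cap X_0=\emptyset,\qquad
v\in\head(r)\cap S'=\head(r)\cap S\subseteq X.
\]
\end{enumerate}
\end{enumerate}
By Proposition~\ref{p_external}, $S'$ is an answer set of $P$.
\end{proof}

\subsection{Antichain Exact Condition: Hook-Freedom}

We now assemble a hook from an answer set chain.

\begin{lemma}[Answer Set Chain Implying Hook]
\label{l_hook}
If a CR-Prolog program $\Pi$ has answer sets $S_1\subsetneq S_2$, then
$\Sigma_\Pi$ has a hook whose stem lies in $S_2\setminus S_1$.
\end{lemma}
\begin{proof}
Fix corresponding abductive supports $R_1$ and $R_2$. Take $Q$, $Y$, and $b$
from Lemma~\ref{l_core}. Let $T$ be the set of Lemma~\ref{l_reach} for $S_1$,
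$R_1$, and $b$. Positive edges inside $Y\subseteq S_1$ agree with $S_1$,
so $Y\subseteq T$. It remains to find a tail.
\begin{enumerate}
\item Case 1 of 2: $T$ meets $Q\cup\{\bot\}$. Take a shortest walk from $Y$ to
$Q\cup\{\bot\}$ whose edges agree with $S_1$. Its inner vertices are distinct
and outside $Q\cup Y$. It starts in $S_1$ and ends outside $S_1$, so it is odd.
It is a tail of type A.
\item Case 2 of 2: $T$ avoids $Q\cup\{\bot\}$. By Lemma~\ref{l_reach}, some odd
cycle $O$ has all its vertices in $T$.
\begin{enumerate}
\item Subcase 1 of 2: $O$ meets $Y$. Cut $O$ at its vertices in $Y$. Each piece
is a walk from $Y$ to $Y$ whose inner vertices are distinct and outside
$Q\cup Y$. Some piece is odd, and it is a tail of type A.
\item Subcase 2 of 2: $O$ avoids $Y$. Take a shortest path inside $T$ from $Y$
to $O$, and continue once around $O$. This is a tail of type B. \qedhere
\end{enumerate}
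\end{enumerate}
\end{proof}

Conversely, each hook can be turned into a program with a chain.

\begin{lemma}[Hook Implying Answer Set Chain]
\label{l_realize}
Let $G$ be a marked graph with a hook.
\begin{enumerate}
\item[(i)] Some nondisjunctive program that fits $G$ lacks antichain property
and has just two cr-rules, both without premises.
\item[(ii)] If $\bot$ is isolated in $G$, then some nondisjunctive program
$\Pi$ with $\Sigma_\Pi=G$ lacks antichain property.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the notation of Definition~\ref{d_hook}. Let $b$ be a marked vertex of $Y$,
and let $c$ be the first vertex of $Q$. Write $\lambda_i=\lambda(e_i)$.
For $0\le i\le m+1$, let $p_i\in\{0,1\}$ be the parity of the number of
negative edges among $e_1,\dots,e_i$. Thus $p_{m+1}=1$ in type A, and
$p_{m+1}\ne p_j$ in type B. Let $P$ consist of the following rules.
\begin{itemize}
\item \emph{Copy rules:} $v\when u$ for each edge $u\pe v$ of $Q$, for one
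positive edge from the last vertex of $Q$ into $Y$, and for each positive edge
inside $Y$.
\item \emph{Tail rules:} $w_i\when\lambda_i$ for $1\le i\le m+1$. The last is a
constraint if $w_{m+1}=\bot$. There is one exception: in type B with $p_j=1$,
the two rules with head $w_j$ are merged into
$w_j\when\lambda_j,\lambda_{m+1}$.
\end{itemize}
Define
\[
E=\{w_i:1\le i\le m,\ p_i=0\},\qquad S_1=Y\cup E,\qquad S_2=Q\cup Y\cup E.
\]
\begin{enumerate}
\item \emph{The contexts $S_1$ and $S_2$ are answer sets of $P\cup\{b\when\}$
and $P\cup\{c\when\}$, respectively.}
\begin{enumerate}
\item For $0\le i\le m$, each of the two contexts contains $w_i$ iff $p_i=0$.
Hence for $1\le i\le m+1$, each satisfies $\lambda_i$ iff $p_i=0$.
\item If there is a merged rule, it does not fire, because $p_j=1$. Otherwise
$p_{m+1}=1$, and the last tail rule does not fire. So the tail rules that fire
are exactly the rules $w_i\when\lambda_i$ with $i\le m$ and $p_i=0$.
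Their heads are in $E$.
\item Both contexts satisfy the copy rules and the relevant fact. So they
satisfy the respective programs.
\item In the reducts, the copy rules derive $Y$ from $b$, and $Q\cup Y$ from
$c$. The firing tail rules then derive $E$ in order of increasing index.
This proves minimality.
\end{enumerate}

\item \emph{The program $P$ is inconsistent.} Suppose $M$ is an answer set.
By Proposition~\ref{p_external}, an atom is in $M$ iff it heads a rule that
fires wrt $M$. In particular,
\begin{equation}
\label{q_propagate}
w_i\in M\iff M\text{ satisfies }\lambda_i
\end{equation}
for $1\le i\le m$, except possibly for $i=j$ in type B.

Put $Z=Q\cup Y$. We claim that $M\cap Z=\emptyset$. Otherwise the copy rules
force $Y\subseteq M$, and $M\cap Z$ has an external support wrt $M$.
This is not a copy rule, since a firing copy rule has its premise in $M\cap Z$.
The only other rule that can have its head in $Z$ is the last tail rule in
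type A. But $w_0\in M$ and $W$ is odd, so by~\eqref{q_propagate} that rule does
not fire. This proves the claim. In particular, $w_0\notin M$.
\begin{enumerate}
\item Case 1 of 2: the tail has type A. As $w_0\notin M$ and $W$ is odd,
\eqref{q_propagate} shows that the last tail rule fires. Its head lies in
$Z\cup\{\bot\}$, so $M$ violates it.
\item Case 2 of 2: the tail has type B. By~\eqref{q_propagate} for $i<j$,
the context $M$ satisfies $\lambda_j$ iff $p_j=1$. If $p_j=0$, the rule
$w_j\when\lambda_j$ does not fire. If $p_j=1$, the first premise of the merged
rule holds. Either way, $w_j\in M$ iff $M$ satisfies $\lambda_{m+1}$.
Applying~\eqref{q_propagate} around the odd cycle, we find that $M$ satisfies
$\lambda_{m+1}$ iff $w_j\notin M$. This is a contradiction.
\end{enumerate}

\item \emph{Proof of (i).} Add the cr-rules $b\whencr$ and $c\whencr$ to $P$.
The resulting program fits $G$. By steps~1 and~2, each cr-rule alone is an
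abductive support, and $S_1\subsetneq S_2$ are answer sets.

\item \emph{Proof of (ii).} Let $F$ be the set of vertices of $G$ outside
$Z\cup\{w_1,\dots,w_m,\bot\}$. Extend the program of step~3 by a fact $v\when$
for each $v\in F$. Now every vertex other than $c$ and $\bot$ heads a regular
rule. Make three further additions.
\begin{itemize}
\item For each edge $e$ of $G$ that ends at a vertex $v\ne c$, choose one of
these regular rules $v\when B$, and add $v\when B,\lambda(e)$.
\item For each edge $e$ of $G$ that ends at $c$, add $c\whencr\lambda(e)$.
\item For each marked vertex $d$, add $d\whencr$.
\end{itemize}
No edge ends at $\bot$, so the signed dependency graph is now exactly $G$.
Whenever $v\when B,\lambda(e)$ contributes a rule to a reduct, $v\when B$
contributes one that implies it. So the longer rules change no answer set.
The new facts only add $F$ to each answer set. Hence the regular part is still
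inconsistent, the two abductive supports of step~3 remain abductive supports,
and $S_1\cup F\subsetneq S_2\cup F$ are answer sets. \qedhere
\end{enumerate}
\end{proof}

The two lemmas give our main result.

\begin{theorem}[Graphs Guaranteeing Antichain Property]
\label{t_main}
Consider finite ground CR-Prolog programs, with abductive supports minimal
either by cardinality or by inclusion. For every marked graph $G$, the
following are equivalent:
\begin{enumerate}
\item $G$ is hook-free.
\item Every program that fits $G$ has antichain property.
\item Every nondisjunctive program that fits $G$ and has just two cr-rules,
both without premises, has antichain property.
\end{enumerate}
If $\bot$ is isolated in $G$, these are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{3}
\item Every program $\Pi$ with $\Sigma_\Pi=G$ has antichain property.
\end{enumerate}
In particular, every hook-free program has antichain property.
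\end{theorem}
\begin{proof}
If $\Pi$ fits $G$, a hook of $\Sigma_\Pi$ is a hook of $G$. So item~1 implies
item~2, by Lemma~\ref{l_hook}. Items~3 and~4 are special cases of item~2.
Item~3 implies item~1 by Lemma~\ref{l_realize}(i). When $\bot$ is isolated,
item~4 implies item~1 by Lemma~\ref{l_realize}(ii).
\end{proof}

We record two consequences. The first shows that any advance beyond
Theorem~\ref{t_independent} has to use more than the positive dependency graph
and the set of cr-literals.

\begin{corollary}[Exact Condition on Positive Dependency Graphs]
\label{c_positive}
Let $H$ be a finite directed graph and $C$ a set of its vertices. All programs
with positive dependency graph $H$ and set of cr-literals $C$ have antichain
property iff $H$ has no path from one vertex of $C$ to a different one.
\end{corollary}
\begin{proof}
If there is no such path, apply Theorem~\ref{t_independent}. Suppose there is
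one, ending at $b\in C$. Make the edges of $H$ positive, mark $C$, and add an
isolated vertex $\bot$ and a negative loop at $b$. The path without $b$ is a
stem for the core $\{b\}$, and the loop is a tail of type A.
Now apply Lemma~\ref{l_realize}(ii).
\end{proof}

The second limits how far a program with hooks can depart from antichain
property.

\begin{corollary}[Length of Answer Set Chains]
Suppose exactly $s$ cr-literals of $\Pi$ are first vertices of stems of hooks
in $\Sigma_\Pi$. Then every chain of answer sets of $\Pi$ has at most $s+1$
members. For every $s$, some program attains this bound.
\end{corollary}
\begin{proof}
In a chain $S_0\subsetneq\dots\subsetneq S_h$, the sets $S_i\setminus S_{i-1}$
are disjoint. By Lemma~\ref{l_hook}, each contains the stem of a hook.
So $h\le s$. For equality, take the rules
\[
b_i\when c_i.\qquad \when\naf b_i.\qquad b_i\whencr.\qquad c_i\whencr.
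\qquad(1\le i\le s)
\]
The stems of hooks start exactly at the literals $c_i$. The answer sets are the
sets $\{b_1,\dots,b_s\}\cup X$ with $X\subseteq\{c_1,\dots,c_s\}$.
\end{proof}

\section{Conclusion}

Antichain property of finite ground CR-Prolog programs needs no restriction on
positive cycles or head-cycles. On positive dependency graphs, weak
cr-independence is the exact condition. On signed dependency graphs,
hook-freedom is the weakest sufficient condition that is inherited by
subgraphs. For graphs in which $\bot$ is isolated, it is the weakest sufficient
condition outright. It is coNP-complete to decide, but the absence of critical
vertices gives a polynomial-time test that already goes beyond
cr-independence.

The signed graph does not record which premises share a rule. It also treats a
complementary pair like any other constraint. Conditions that use this
information could cover further programs. Another open direction is CR-Prolog
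with preferences between cr-rules, which our arguments do not address.

\begin{thebibliography}{99}

\bibitem[Aracena(2008)]{aracena08}
Aracena, J. 2008. Maximum number of fixed points in regulatory Boolean
networks. \emph{Bulletin of Mathematical Biology} 70, 1398--1409.

\bibitem[Balai et~al.(2013)]{bgz13}
Balai, E., Gelfond, M., and Zhang, Y. 2013. SPARC: sorted ASP with consistency
restoring rules. arXiv:1301.1386.

\bibitem[Balduccini(2004)]{b04}
Balduccini, M. 2004. USA-Smart: improving the quality of plans in answer set
planning. In \emph{Practical Aspects of Declarative Languages}, 135--147.

\bibitem[Balduccini and Gelfond(2003)]{bg03}
Balduccini, M. and Gelfond, M. 2003. Logic programs with consistency-restoring
rules. In \emph{Logical Formalization of Commonsense Reasoning}, AAAI Spring
Symposium Series.

\bibitem[Balduccini and Gelfond(2013)]{bg13}
Balduccini, M. and Gelfond, M. 2013. Language ASP\{f\} with arithmetic
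expressions and consistency-restoring rules. arXiv:1301.1387.

\bibitem[Ben-Eliyahu and Dechter(1994)]{bd94}
Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive
logic programs. \emph{Annals of Mathematics and Artificial Intelligence} 12,
53--87.

\bibitem[Even et~al.(1976)]{eis76}
Even, S., Itai, A., and Shamir, A. 1976. On the complexity of timetable and
multicommodity flow problems. \emph{SIAM Journal on Computing} 5, 691--703.

\bibitem[Fages(1994)]{fages94}
Fages, F. 1994. Consistency of Clark's completion and existence of stable
models. \emph{Journal of Methods of Logic in Computer Science} 1, 51--60.

\bibitem[Gebser et~al.(2011)]{gll11}
Gebser, M., Lee, J., and Lierler, Y. 2011. On elementary loops of logic
programs. \emph{Theory and Practice of Logic Programming} 11, 953--988.

\bibitem[Gelfond and Kahl(2014)]{gk14}
Gelfond, M. and Kahl, Y. 2014. \emph{Knowledge Representation, Reasoning, and
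the Design of Intelligent Agents}. Cambridge University Press.

\bibitem[Gelfond and Lifschitz(1988)]{gl88}
Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic
programming. In \emph{ICLP/SLP}, 1070--1080.

\bibitem[Gelfond and Lifschitz(1991)]{gl91}
Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and
disjunctive databases. \emph{New Generation Computing} 9, 365--385.

\bibitem[Kunen(1989)]{kunen89}
Kunen, K. 1989. Signed data dependencies in logic programs.
\emph{Journal of Logic Programming} 7, 231--245.

\bibitem[Lee(2005)]{lee05}
Lee, J. 2005. A model-theoretic counterpart of loop formulas.
In \emph{IJCAI}, 503--508.

\bibitem[Leone et~al.(1997)]{lrs97}
Leone, N., Rullo, P., and Scarcello, F. 1997. Disjunctive stable models:
unfounded sets, fixpoint semantics, and computation.
\emph{Information and Computation} 135, 69--112.

\bibitem[Lin and Zhao(2004)]{lz04}
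Lin, F. and Zhao, Y. 2004. ASSAT: computing answer sets of a logic program by
SAT solvers. \emph{Artificial Intelligence} 157, 115--137.

\bibitem[Phan(2018)]{phan18}
Phan, V. 2018. Syntactic conditions for antichain property in Consistency
Restoring Prolog. arXiv:1809.09319.

\bibitem[Richard(2018)]{richard18}
Richard, A. 2018. Fixed points and connections between positive and negative
cycles in Boolean networks. \emph{Discrete Applied Mathematics} 243, 1--10.

\bibitem[Sacc\`a and Zaniolo(1990)]{sz90}
Sacc\`a, D. and Zaniolo, C. 1990. Stable models and non-determinism in logic
programs with negation. In \emph{PODS}, 205--217.

\bibitem[Son and Sakama(2009)]{ss09}
Son, T.~C. and Sakama, C. 2009. Negotiation using logic programming with
consistency restoring rules. In \emph{IJCAI}, 930--935.

\bibitem[Turner(2001)]{turner01}
Turner, H. 2001. Order-consistent programs are cautiously monotonic.
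\emph{Theory and Practice of Logic Programming} 1, 487--495.

\end{thebibliography}

\end{document}
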